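# POLARIZATION MATRICES FOR STRING NETWORKS OF BOUNDED ANISOTROPY: A SHARP EXPONENT AND A NON-ALGEBRAIC BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological derivative for inserting a small subgraph at a junction of elastic strings is determined by the length of the subgraph and its static Steklov–Poincaré matrix $Q$. We ask which matrices occur in $\mathbf R^2$ or $\mathbf R^3$ if the principal stiffnesses of each string differ by a factor of at most $\Lambda>1$. Absolute stiffnesses, lengths, crossings and internal nodes are unrestricted. We prove $\|Q_{ij}\|\le(1+\sqrt\Lambda)\|Q_{ii}\|^\gamma\|Q_{jj}\|^{1-\gamma}$ with $\gamma=\frac12-\frac{\sqrt\Lambda}{\Lambda+1}$. Conversely, if the diagonal blocks have condition number at most $\Lambda'<\Lambda$, the same inequality with a smaller constant implies that $Q$ is attained. We also prove a second, transcendental, bound with its exact constant. It shows that the attainable set is not semialgebraic, and that some matrix in its closure has distance at least $cN^{-2}$ from the matrices of all subgraphs with $N$ internal nodes.

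*Key words and phrases.* Metric graphs, topological derivatives, polarization matrices, optimal bounds, realizability.

## 1. INTRODUCTION

A junction of an elastic network can be redesigned by cutting it out and inserting a small subgraph. Leugering and Sokolowski [9] computed the first order effect of this operation for vector-valued strings and expressed it through an analogue of the polarization matrix. For convenience, they work with subgraphs that have no internal nodes. If all strings are isotropic nothing is lost, since the star–mesh transformation removes such nodes from the static problem. We determine how much is gained by internal nodes when longitudinal and transverse stiffness differ.

In related settings the answers are algebraic. Polarization tensors of conductivity inclusions obey optimal trace bounds, see Lipton [10] and Capdeboscq and Vogelius [3]. Static response matrices of spring networks are restricted only by symmetry, positivity and balance, see Camar-Eddine and Seppecher [2] and Guevara Vasquez, Milton and Onofrei [7]. The corresponding results for alternating-current networks are due to Milton and Seppecher [12], Prasolov and Skopenkov [14] and Rote [15], and there a bounded number of internal nodes suffices. These network results put no bound on the anisotropy or the phase of an edge. Obstructions to removing internal nodes from nonlinear three-terminal networks are given in [16]. We know of no earlier description of the attainable set for linear strings of bounded anisotropy.

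Our main results hold for every finite anisotropy ratio $\Lambda>1$, in the model specified below.

- Theorem 6.1 encloses the attainable set between two explicit sets governed by the same exponent $\gamma\in(0,\frac12)$. For a three-star with diagonal compliances at most $1$ and $t$, the mutual compliance is $O(1)$ in the class of [9], and positivity would allow $t^{1/2}$. The true optimum has order $t^\gamma$ (Corollary 6.1).
- Theorem 7.1 gives a three-terminal inequality with an exact exponential constant. Hence no finite system of polynomial inequalities describes the attainable set, and no bounded number of internal nodes exhausts it (Corollary 7.1).

Several ideas are borrowed. The number $1/\gamma$ is the limit of $L^p$-dissipativity found by Cialdea and Maz'ya [4], and the upper bound in Section 4 rests on their pointwise inequality. That systems can amplify their boundary data is known from De Giorgi's example [5] and from RC circuits [6]. Our test maps are $\delta$-monotone in the sense of Kovalev [8]. Matching them with fans and logarithmic spirals follows Michell [11] and Prandtl [13], although here these figures are drawn in the space of displacements.

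We now fix the notation. Let $d\in\{2,3\}$ and $n\ge2$. Consider a star with center $0$ and edges in distinct unit directions $\mathbf e_0,\dots,\mathbf e_n$, and fix *terminals* $x_i=\rho_i\mathbf e_i$, $\rho_i>0$. An *inclusion* $G$ is a finite connected graph with straight edges in $\mathbf R^d$ whose vertices include the terminals. Its other vertices are *internal nodes*, and $|G|$ is its total length. Strings interact only at common vertices of the graph, so geometric crossings are ignored.

As in [9], an edge $e$ of length $\ell_e$ carries a symmetric positive definite matrix $K_e$ having the direction of $e$ as an eigenvector. The *contrast* of a positive definite matrix is the ratio of its extreme eigenvalues. All $K_e$ have contrast at most $\Lambda$, where $1<\Lambda<\infty$. We define $\theta\in(0,\pi/2)$, $\gamma$ and $p$ by

$$
\sin\theta=\frac{\Lambda-1}{\Lambda+1},\qquad \gamma=\frac1p=\sin^2\frac\theta2=\frac12-\frac{\sqrt\Lambda}{\Lambda+1}.\tag{1.1}
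$$

Matrix norms are operator norms. Positive constants $c,C$ depend only on $\Lambda$ and $d$. We identify $\mathbf C$ with a coordinate plane of $\mathbf R^d$, and a dot always denotes the real scalar product.

## 2. STEKLOV–POINCARÉ MATRICES FOR SUBGRAPHS WITH INTERNAL NODES

Put $a(u,v)=\sum_e\int_eK_eu'\cdot v'$. A *static solution* $u$ minimizes the energy $a(u,u)$ among continuous functions with given values $u_i=u(x_i)$. It is affine on the edges. Let $\Delta_eu$ be its increment along an oriented edge, and put $A_e=K_e/\ell_e$. The edge pulls its initial vertex with the force $f_e=A_e\Delta_eu$ and its final vertex with $-f_e$. If $g_i$ are the loads at the terminals, then

$$
a(u,v)=\sum_ef_e\cdot\Delta_ev=\sum_{i=0}^ng_i\cdot v(x_i)\tag{2.2}
$$

for every Lipschitz function $v$ on the graph.

**Definition 2.1.** For $u_0=0$, the *Steklov–Poincaré matrix* $Q(G)=(Q_{ij})_{i,j=1}^n$ is given by $g_i=\sum_jQ_{ij}u_j$. We denote by $\mathcal Q_\Lambda$ the set of these matrices over all inclusions.

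Each $Q(G)$ is symmetric and positive definite. Inclusions can be connected in parallel and their stiffnesses can be rescaled, so $\mathcal Q_\Lambda$ is a convex cone. In particular, it contains the interior of its closure.

It is convenient to forget the geometry. A *weighted graph* is a finite connected graph with terminals and with arbitrary symmetric positive definite matrices $A_e$ of contrast at most $\Lambda$. We regard its edges as unit intervals with $K_e=A_e$. Every inclusion is a weighted graph after reparametrization.

**Lemma 2.1.** *The static solutions and the matrix $Q$ of any weighted graph are limits of those of inclusions. Thus $\overline{\mathcal Q}_\Lambda$ is the closure of the set of matrices of weighted graphs.*

*Proof.* Place the internal nodes anywhere. Let $v$ be a unit eigenvector of $A_e$, and replace $e$ by two strings meeting at a new node at $sv$. As $s\to\infty$, their lengths are $s+O(1)$ and their directions tend to $v$. Give each string the matrix $2s\,OA_eO^T$, where the rotation $O\to I$ takes $v$ to its direction. Then $K/\ell\to2A_e$ for both strings, as for the two halves of $e$. ∎

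Call a force $f\ne0$ *admissible* for $y\ne0$ if the angle between $f$ and $y$ is at most $\theta$.

**Lemma 2.2.** *A force $f$ is admissible for $y$ if and only if $f=Ay$ for a symmetric positive definite $A$ of contrast at most $\Lambda$. The eigenvalues of such an $A$ lie between $|f|/(\Lambda|y|)$ and $\Lambda|f|/|y|$.*

*Proof.* These matrices are the positive multiples of $I+B$ with $B=B^T$ and $\|B\|\le\sin\theta$. Taking for $B$ multiples of reflections, we see that $By$ fills the ball of radius $|y|\sin\theta$. The last claim holds because $|f|/|y|$ lies between the extreme eigenvalues. ∎

We may therefore construct a weighted graph, together with one static solution, by prescribing the displacements of the vertices and admissible forces in equilibrium. In such constructions we name vertices by their displacements.

A *chain* is a sequence of distinct points $y_0,\dots,y_k\in\mathbf R^d$ in which each $y_j$, $j\ge2$, sees two earlier points under an angle larger than $\pi-2\theta$. We join $y_j$ to these two points.

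**Lemma 2.3.** *Given $y_0\ne y_1$, every finite set is contained in a chain starting with $y_0,y_1$. In a fixed chain, arbitrary forces acting at $y_2,\dots,y_k$ can be balanced by admissible edge forces, which stay bounded if the given forces do.*

*Proof.* Chains can be concatenated, with repetitions deleted, so it suffices to reach single points. All points near the midpoint of $[y_0,y_1]$ can be reached. If an open ball of radius $\varrho$ can be reached, so can the concentric open ball of radius $\varrho/\cos\theta$. Hence every point can be reached.

Suppose that $y_j$ is joined to $y$ and $y'$. The open cones of half-angle $\theta$ about $y-y_j$ and $y'-y_j$ contain opposite vectors $b$ and $-b$. Any $f$ is thus the sum of the admissible forces $f+Tb$ and $-Tb$, where $T$ is a fixed multiple of $1+|f|$. Balance the points in the order $y_k,y_{k-1},\dots,y_2$. ∎

## 3. TOPOLOGICAL SENSITIVITY OF THE ENERGY

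We first record how $Q$ enters the topological derivative. This is a routine extension of the expansion in [9]. See [1] for the general theory of shrinking edges.

Let the edges of the star have lengths $\ell_i$ and matrices $K_i$. Let $r$ solve $K_ir_i''+\omega^2r_i=0$ with $r_i(\ell_i)=b_i$ and with continuity and balance of forces at the center. Assume that $\omega^2$ is not a Dirichlet eigenvalue. Let $S$ be the inclusion formed by the segments $[0,x_i]$, and let $r^\delta$ be the solution after $\delta S$ has been replaced by $\delta G$. For a second datum $b^*$, with unperturbed solution $r^*$, put

$$
\mathcal E^\delta(b,b^*)=\sum_iK_i(r_i^\delta)'(\ell_i)\cdot b_i^* .
$$

The total energy in [9] is $\frac12\mathcal E^\delta(b,b)$.

**Theorem 3.1.** *Fix $G$, and let $g=(K_ir_i'(0))_{i=1}^n$ and $g^*=(K_i(r_i^*)'(0))_{i=1}^n$. Then*

$$
\lim_{\delta\to0}\frac{\mathcal E^\delta-\mathcal E^0}{\delta}=-g^*\cdot\big(Q(G)^{-1}-Q(S)^{-1}\big)g-\omega^2(|G|-|S|)\,r(0)\cdot r^*(0).\tag{3.3}
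$$

*Proof.* On the inclusion write $r^\delta(\delta x)=z+\delta v(x)$ with $v(x_0)=0$. Then $K_ev''+\delta\omega^2(z+\delta v)=0$. The nodal and boundary conditions form a square linear system for $z$ and the Cauchy data on all edges, with coefficients analytic in $\delta$.

At $\delta=0$, the function $v$ is a static solution, so its terminal loads add up to zero, and all outer edges start with the value $z$. This is the unperturbed problem, and it determines $v$ as well. Hence the system is invertible for small $\delta$, and

$$
z=r(0)+O(\delta),\qquad (v(x_i))_{i=1}^n=Q(G)^{-1}g+O(\delta).
$$

The forces $f_i=K_i(r_i^\delta)'(\delta\rho_i)$ satisfy $\sum_if_i=-\delta\omega^2|G|\,r(0)+O(\delta^2)$. The same statements hold for $r^*$, with $S$ in place of $G$. Green's formula on the outer edges and the symmetry of $\mathcal E^0$ give

$$
\mathcal E^\delta-\mathcal E^0=\sum_i\Big(f_i\cdot(z^*+\delta v^*(x_i))-f_i^*\cdot(z+\delta v(x_i))\Big).
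$$

Substitution yields (3.3). ∎

We call $Q(G)^{-1}-Q(S)^{-1}$ the *polarization matrix*. Apart from the explicit mass term, the possible topological derivatives are therefore described by $\mathcal Q_\Lambda$.

## 4. ENERGY STORED AT LARGE DISPLACEMENTS

By Lemma 2.3 there is no maximum principle for any $\Lambda>1$. The following estimate replaces it.

**Theorem 4.1.** *Let $u$ be a static solution on a weighted graph, with $|u_i|\le1$ at all loaded terminals. Then, for $M\ge1$,*

$$
\int_{\{|u|>M\}}Ku'\cdot u'\le M^{2-p}a(u,u).\tag{4.4}
$$

*For every $M$, the factor $M^{2-p}$ is best possible for inclusions with an unrestricted number of terminals.*

*Proof.* Let $F(y)=\min\{M,\max\{1,|y|\}\}^{p-2}y$. By (2.2), $a(u,F\circ u)=a(u,u)$.

For $1<|y|<M$ the matrix $DF(y)$ is symmetric positive definite with contrast $p-1$. Since $(p-2)/p=\cos\theta$, Lemma 2.2 shows that it turns vectors by at most $\pi/2-\theta$. As $K$ turns them by at most $\theta$, we have $Ku'\cdot DF(u)u'\ge0$ there. This is the inequality of [4].

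Moreover, $DF=I$ for $|y|<1$ and $DF=M^{p-2}I$ for $|y|>M$. This proves (4.4). Sharpness is shown in Example 5.1. ∎

If $\psi:\mathbf R^d\to\mathbf R$ is $1$-Lipschitz and $|\xi|=1$, then $v=\psi(u)\xi$ satisfies

$$
Kv'\cdot v'\le\Lambda\,Ku'\cdot u'.\tag{4.5}
$$

Now let $n=2$, $u_0=0$, $|u_1|\le1$ and $g_2=0$. Take $\psi(y)=(|y|-M)_+$, and let $\xi$ be a leading eigenvector of $Q_{22}$. Then $v$ vanishes at $x_0$ and $x_1$. From (4.4) and (4.5) we obtain

$$
\|Q_{22}\|\,(|u_2|-M)_+^2\le a(v,v)\le\Lambda M^{2-p}a(u,u),\qquad M\ge1.\tag{4.6}
$$

## 5. A SPIRAL SUBGRAPH

**Example 5.1.** Let $\beta=\theta/2$ and $\eta=\pi/m<\beta$, where $m$ is a large integer. Put

$$
s=\frac{\cos\beta}{\cos(\beta+\eta)},\qquad\tau=\frac{\sin(\beta-\eta)}{\sin\beta},\qquad\sigma_l=\frac{2\tau^l\sin\beta}{m}.
$$

We have $\log s=\eta\tan\beta+O(\eta^2)$ and $\log\tau=-\eta\cot\beta+O(\eta^2)$. Since $\cot^2\beta=p-1$,

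$$
\tau=s^{\,1-p+O(\eta)}.\tag{5.7}
$$

For $0\le l\le L$, *ring* $l$ consists of the $m$ vertices $s^le^{\mathrm ij\eta}$ with $j\equiv l\pmod2$. For $l<L$, join such a vertex to $s^{l+1}e^{\mathrm i(j\pm1)\eta}$. The two increments have the directions $e^{\mathrm ij\eta}e^{\pm\mathrm i(\pi/2-\beta)}$, so the forces

$$
f=\frac{\tau^l}{m}\,e^{\mathrm ij\eta}e^{\pm\mathrm i(\pi/2+\beta)}
$$

are admissible. The two edges leaving a vertex of ring $l$ pull it radially inward with strength $\sigma_l$. The two arriving edges act radially outward with strength $2\tau^{l-1}\sin(\beta-\eta)/m=\sigma_l$. Thus rings $1,\dots,L-1$ are in equilibrium.

To balance ring $L$, put $H=s^L/4$ and add four vertices $\mathrm i^kH$, $k=0,\dots,3$. Join each $y=s^Le^{\mathrm it}$ of ring $L$ to $\mathrm i^kH$ by an edge with matrix

$$
\kappa\big(1+\tfrac12\cos(t-k\pi/2)\big)I,\tag{5.8}
$$

where $\kappa=4\sigma_L/(15s^L)$. The total pull on $\mathrm i^kH$ is $\kappa m\,\mathrm i^k(s^L/4-H)=0$. The pull of these edges on $y$ is $\kappa(y/4-4y)$, which is radially inward with strength $\sigma_L$.

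Take ring $0$ as the set of terminals, with loads $\sigma_0y$. By (2.2), the part of the graph beyond ring $l$ stores the energy $m\sigma_ls^l$. This is the fraction $(\tau s)^l$ of the total, and the edges (5.8) store the fraction $(\tau s)^L$.

On the spiral edges beyond ring $l$ we have $|u|\ge s^l$. Choose the least $l$ with $s^l>M$, let $L\to\infty$, and then let $m\to\infty$. By (5.7), $(\tau s)^l-(\tau s)^L\to M^{2-p}$. Together with Lemma 2.1, this proves that (4.4) is sharp.

The next step is to drive the spiral from only two terminals, with a loss independent of its size.

**Lemma 5.1.** *There is $T_0=T_0(\Lambda)$ such that for every $T\ge T_0$ some weighted graph with three terminals satisfies*

$$
\|Q_{11}\|\le C,\qquad\|Q_{22}\|\le CT^{-p},\qquad\|Q_{21}\|\ge cT^{1-p}.\tag{5.9}
$$

*Proof.* In Example 5.1 take $m=\lceil\log T\rceil$ and the least $L$ with $H\ge T$. For large $T$ we have $2\le H\le2T$, and (5.7) gives

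$$
(s/\tau)^L=(4H)^{p+O(1/m)}\le CT^p.\tag{5.10}
$$

Let $x_2$ be the added vertex with displacement $H$. Introduce new terminals $x_0,x_1$ with displacements $0,1$, and make ring $0$ internal as follows.

Join each vertex $y=e^{\mathrm it}$ of ring $0$ to $x_0$ with matrix $I/m$. Join it also to four new vertices $8\mathrm i^k$ with the matrices (5.8), now with $\kappa=(\sigma_0+1/m)/4$. These four edges pull $y$ with the force $4\kappa y$, so ring $0$ is in equilibrium. The resulting forces on the vertices $8\mathrm i^k$ are bounded independently of $T$. By Lemma 2.3 they can be balanced by bounded forces in a fixed chain that starts with $0,1$ and contains these four points.

We obtain a static solution with $u_0=0$, $u_1=1$, $u_2=H$, $g_2=0$ and $a(u,u)=g_1\cdot u_1\le C$. Applying (4.5) to $\psi(y)=(1-|y-u_1|)_+$ gives $\|Q_{11}\|\le C$. Taking $M=H/2$ in (4.6) gives $\|Q_{22}\|\le CT^{-p}$.

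For a lower bound on $Q_{22}$, send a scalar unit flow $\iota$ from $x_0$ through the rings to $x_2$, spread uniformly over each layer of edges. If $v(x_0)=0$, then $v(x_2)=\sum_e\iota_e\Delta_ev$, and hence

$$
|v(x_2)|^2\le a(v,v)\sum_e\frac{\iota_e^2}{\lambda_{\min}(A_e)}.
$$

The edges from $x_0$ to ring $0$ contribute $1$ to this sum. The edges at $x_2$ contribute at most $C(s/\tau)^L$. By Lemma 2.2, the $2m$ edges between rings $l$ and $l+1$ contribute at most

$$
\tfrac12\Lambda\,|se^{\mathrm i\eta}-1|\,(s/\tau)^l\le C\eta\,(s/\tau)^l .
$$

Since $s/\tau-1\ge c\eta$, the whole sum is at most $C(s/\tau)^L$. By (5.10), $Q_{22}\ge cT^{-p}I$. Finally, $g_2=0$ gives $|Q_{21}u_1|=|Q_{22}u_2|\ge cT^{1-p}$. ∎

## 6. ATTAINABLE MATRICES

Lemma 5.1 provides one large off-diagonal block. To obtain all blocks of that size, we use the *transfer matrix* $A=-Q_{22}^{-1}Q_{21}$ of a three-terminal graph. If $x_2$ is unloaded, then $u_2=u_0+A(u_1-u_0)$.

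**Lemma 6.1.** *Transfer matrices of weighted graphs are dense in $\mathbf R^{d\times d}$.*

*Proof.* Let $\mathcal A$ be their closure. Glue two graphs with transfer matrices $A,B$ along $x_0$ and $x_1$. Take a third graph with transfer matrix $D$, attach its terminals $x_0,x_1$ to the two free terminals, and let its stiffness tend to zero. This shows that

$$
A,B,D\in\mathcal A\quad\Longrightarrow\quad A+D(B-A)\in\mathcal A.\tag{6.11}
$$

The path $x_0,x_2,x_1$ with edge matrices $I-D$ and $D$ has transfer matrix $D$. Hence $\mathcal A$ contains $tI$ for $0\le t\le1$, and all symmetric matrices near $I/2$. By (6.11), $\mathcal A$ is convex and closed under products. Products of two symmetric matrices span $\mathbf R^{d\times d}$, and $0\in\mathcal A$, so $\mathcal A$ has interior points.

Suppose that $\mathcal A\ne\mathbf R^{d\times d}$, and use the scalar product $\langle X,Y\rangle=\operatorname{tr}X^TY$. Some ball in $\mathcal A$ touches the boundary at a point $A$. Its outer normal $\Phi$ at $A$ is also an outer normal of $\mathcal A$.

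If $\langle\Phi,Y\rangle<0$, then $A+\varepsilon Y\in\mathcal A$ for small $\varepsilon>0$. By (6.11), $\langle\Phi,DY\rangle\le0$ for all $D\in\mathcal A$. Therefore $D^T\Phi$ is a multiple of $\Phi$ for all $D\in\mathcal A$, and by linearity for all $D$. This is impossible for $d\ge2$. ∎

For a symmetric matrix $Q$ with blocks $Q_{ij}$ put

$$
\mu_i=\lambda_{\min}(Q_{ii})-\Lambda^{-1}\lambda_{\max}(Q_{ii}).
$$

If $Q_{ii}$ has contrast at most $\Lambda'<\Lambda$, then $\mu_i\ge(1/\Lambda'-1/\Lambda)\|Q_{ii}\|$.

**Theorem 6.1.** *Let $d\in\{2,3\}$, $n\ge2$ and $\Lambda>1$.*

*(i) Every $Q\in\overline{\mathcal Q}_\Lambda$ satisfies $\mu_i\ge0$ for all $i$, and*

$$
\|Q_{ij}\|\le(1+\sqrt\Lambda)\,\|Q_{ii}\|^\gamma\|Q_{jj}\|^{1-\gamma}\qquad\text{for all }i\ne j.\tag{6.12}
$$

*(ii) There is $c=c(\Lambda,d)>0$ such that $\mathcal Q_\Lambda$ contains every symmetric $Q$ with $\mu_i>0$ for all $i$ and*

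$$
\|Q_{ij}\|<\frac cn\,\mu_i^\gamma\mu_j^{1-\gamma}\qquad\text{for all }i\ne j.\tag{6.13}
$$

*Proof.* (i) It suffices to treat weighted graphs. Comparison with the isotropic matrices $\lambda_{\min}(A_e)I$ gives $kI\le Q_{ii}\le\Lambda kI$ for a scalar $k>0$. Hence $\mu_i\ge0$.

Merging the remaining terminals with $x_0$ reduces (6.12) to $n=2$, $i=1$, $j=2$. Normalize $\|Q_{11}\|=1$ and put $q=\|Q_{22}\|$. If $q\ge1$, positivity gives $\|Q_{21}\|\le q^{1/2}\le q^{1-\gamma}$.

If $q<1$, take $u_0=0$, $|u_1|=1$ and $g_2=0$. Then $a(u,u)\le1$, and (4.6) with $M=q^{-\gamma}$ gives $|u_2|\le(1+\sqrt\Lambda)q^{-\gamma}$. Since $Q_{21}u_1=-Q_{22}u_2$, (6.12) follows.

(ii) First let $n=2$ and $0<q\le1$. We claim that the compact convex set

$$
\mathcal X_q=\{Q_{21}:\ Q\in\overline{\mathcal Q}_\Lambda,\ \|Q_{11}\|\le1,\ \|Q_{22}\|\le q\}
$$

contains the ball of radius $cq^{1-\gamma}$ about $0$. By separation, it suffices to find for each $\Phi$ with $\|\Phi\|=1$ an element $X\in\mathcal X_q$ with $\langle\Phi,X\rangle\ge cq^{1-\gamma}$.

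Take $Q$ from Lemma 5.1 with $T=T_0q^{-\gamma}$, so that $\sigma:=\|Q_{21}\|\ge cq^{1-\gamma}$. Conjugating all $A_e$ by one orthogonal matrix, we can align the leading left singular vectors of $Q_{21}$ and $\Phi$. Then $\|Q_{21}^T\Phi\|=\sigma$. Hence one of the $2d^2$ signed matrix units $B$ satisfies $\langle\Phi,Q_{21}B\rangle\ge\sigma/d$.

For each signed matrix unit $B$, use Lemma 6.1 to fix a graph whose transfer matrix is within $1/(4d^2)$ of $B$. Let $P$ be its Steklov–Poincaré matrix. Since $\|Q_{11}\|\le C$, we can multiply its stiffness by a constant independent of $q$ so that

$$
B'=-(P_{22}+Q_{11})^{-1}P_{21}\quad\text{satisfies}\quad\|B'-B\|\le1/(2d^2).
$$

Identify its terminal $x_2$ with the terminal $x_1$ of the spiral graph and make this vertex internal. Identify the two terminals $x_0$ as well. The combined graph has

$$
\widetilde Q_{21}=Q_{21}B',\qquad\widetilde Q_{11}\le P_{11},\qquad\widetilde Q_{22}\le Q_{22}.
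$$

Thus $\langle\Phi,\widetilde Q_{21}\rangle\ge\sigma/(2d)$, $\|\widetilde Q_{11}\|\le C$ and $\|\widetilde Q_{22}\|\le Cq$. Division by a constant proves the claim.

Now let $n$ be arbitrary and let $Q$ satisfy (6.13). By the claim and homogeneity, each $Q_{ij}$, $i<j$, is the off-diagonal block of a limit of graphs on $x_0,x_i,x_j$ whose diagonal blocks have norms at most $\mu_i/n$ and $\mu_j/n$. The sum $Q'$ of these matrices has the off-diagonal blocks of $Q$, and $0\le Q'_{ii}\le\mu_iI$.

The eigenvalues of $Q_{ii}-Q'_{ii}$ lie between $\|Q_{ii}\|/\Lambda$ and $\|Q_{ii}\|$, so this block is supplied by one edge from $x_0$ to $x_i$. Therefore $Q\in\overline{\mathcal Q}_\Lambda$. The hypotheses define an open set and $\mathcal Q_\Lambda$ is convex, so $Q\in\mathcal Q_\Lambda$. ∎

We translate this into the matrix $R=Q(G)^{-1}$ of (3.3). For a three-star, $R_{11}$ and $R_{22}$ govern the topological derivatives for loads passing from edge $0$ to edge $1$ and to edge $2$, respectively. The block $R_{21}$ governs their mutual derivative.

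**Corollary 6.1.** *For $n=2$ and $t\ge1$,*

$$
ct^\gamma\le\sup_G\big\{\|R_{21}\|:\ \|R_{11}\|\le1,\ \|R_{22}\|\le t\big\}\le(1+\sqrt\Lambda)\,t^\gamma .
$$

*Over inclusions without internal nodes the supremum is at most $\Lambda$.*

*Proof.* A unit load $g_1$ with $g_2=0$ produces $|u_1|\le1$ and $a(u,u)\le1$. Also $Q_{22}\ge R_{22}^{-1}\ge I/t$. The upper bound follows from (4.6) with $M=t^\gamma$.

For the lower bound take $Q_{11}=2I$, $Q_{22}=2I/t$ and $Q_{21}=\varepsilon t^{\gamma-1}I$. For small $\varepsilon=\varepsilon(\Lambda,d)\le1$ this matrix is attained, by Theorem 6.1. Its inverse satisfies the constraints and has $\|R_{21}\|\ge\varepsilon t^\gamma/4$.

Without internal nodes, $R_{21}=(A_{02}+A_{12})^{-1}A_{12}R_{11}$, where $A_{ij}$ is the sum of the matrices of the edges $x_ix_j$. Its norm is at most $\Lambda$. ∎

## 7. LADDERS AND A NON-ALGEBRAIC BOUND

Theorem 6.1 leaves a constant undetermined. We now compute a family of supporting hyperplanes exactly.

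Let $n=2$ and $\varphi=\pi/2-\theta$. Let $u_0=0$, and let $u_1,u_2\in\mathbf C\setminus\{0\}$ have arguments $0$ and $\chi$, where $0<\chi\le\pi/2$. For $g=Qu$ put

$$
W_j=g_j\cdot(e^{\mathrm i\varphi}u_j),\qquad j=1,2 .
$$

Define $h(\eta)=\operatorname{artanh}(\cot\theta\tan\eta)$ for $0\le\eta<\theta$, and $h(\eta)=\infty$ for $\eta\ge\theta$. This function is convex. We set

$$
\lambda_N=\exp\Big(4(N+1)\,h\Big(\frac{\chi}{2N+2}\Big)\Big),\qquad\lambda_\infty=e^{2\chi\cot\theta}.
$$

Then $\lambda_N\to\lambda_\infty$. Since $h(\eta)\ge(\eta+\eta^3/3)\cot\theta$,

$$
\log\frac{\lambda_N}{\lambda_\infty}\ge\frac{\chi^3\cot\theta}{6(N+1)^2}.\tag{7.14}
$$

Finally, let $\lambda^*=e^{\pi\cot\theta}$ if $d=2$, and $\lambda^*=\cot^2(\theta/2)$ if $d=3$. In both cases $1<\lambda^*\le e^{\pi\cot\theta}$, because $\log\cot(\theta/2)=\operatorname{arsinh}(\cot\theta)$. The condition $\lambda_\infty\le\lambda^*$ holds for all $\chi\le\pi/2$ if $d=2$, and for small $\chi$ if $d=3$.

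**Theorem 7.1.** *(i) Every weighted graph with at most $N$ internal nodes satisfies*

$$
W_1+\lambda W_2\ge0\qquad\text{for }1\le\lambda\le\min\{\lambda_N,\lambda^*\}.\tag{7.15}
$$

*(ii) If $\lambda_N<\infty$, there are such data $u_1,u_2$ and a weighted graph with $N$ internal nodes for which $W_1>0$ and $W_1+\lambda_NW_2=0$.*

*In particular, if $\lambda_\infty\le\lambda^*$, then all inclusions satisfy*

$$
W_1+e^{2\chi\cot\theta}\,W_2\ge0,\tag{7.16}
$$

*and the constant cannot be replaced by any larger one.*

*Proof.* (i) Consider the discs

$$
D_\rho=\{w\in\mathbf C:\ |w-\rho/\sin\theta|\le\rho\cot\theta\}.
$$

They are inscribed in the sector $|\arg w|\le\varphi$ and touch its sides at $\rho e^{\pm\mathrm i\varphi}$. The union $D=\bigcup_{1\le\rho\le\lambda}D_\rho$ is convex. We construct a test map $F(re^{\mathrm it})=re^{\mathrm it}w(t)$ whose difference quotients $\Delta F/\Delta z$ all lie in $D$.

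*The sector $0\le t\le\chi$.* Project the displacements of the vertices to $\mathbf C$. Choose $0=t_0<\dots<t_{N+1}=\chi$ so that all projections in this sector lie on the rays $t=t_j$. In this sector we define $F$ only on these rays.

Put $\eta_j=(t_{j+1}-t_j)/2$. By convexity, $4\sum_jh(\eta_j)\ge\log\lambda_N\ge\log\lambda$. We can therefore choose $1=a_0\le\dots\le a_{N+1}=\lambda$ with $\log(a_{j+1}/a_j)\le4h(\eta_j)$. Set $w(t_j)=a_je^{\mathrm i\varphi}$.

Take points at distances $r,r'>0$ from the origin on the rays $t_j,t_{j+1}$. Write $a=a_j$, $b=a_{j+1}$ and $\eta=\eta_j$. Their difference quotient lies in $D_\rho$ exactly when

$$
E:=|\Delta F|^2-\frac{2\rho}{\sin\theta}\,\Delta F\cdot\Delta z+\rho^2|\Delta z|^2\le0 .
$$

Expanding gives

$$
E=r^2(\rho-a)^2+r'^2(b-\rho)^2+2rr'\big[(\rho-a)(b-\rho)\cos2\eta-\rho(b-a)\cot\theta\sin2\eta\big].
$$

Choose $\rho\in[a,b]$ with $r(\rho-a)=r'(b-\rho)$. Then

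$$
E=4rr'\cos^2\eta\,\big[(\rho-a)(b-\rho)-\rho(b-a)\cot\theta\tan\eta\big].
$$

This is nonpositive, because

$$
(\rho-a)(b-\rho)\le\rho(\sqrt b-\sqrt a)^2=\rho(b-a)\tanh\big(\tfrac14\log\tfrac ba\big).
$$

*The sector $\chi\le t\le2\pi$.* Here $F_z=w+w'/(2\mathrm i)$ and $|F_{\bar z}|=|w'|/2$. We use two motions of $w$:

- (a) $w=\rho e^{-\mathrm i\varphi}$ with $\rho'=-2\rho\cot\theta$;
- (b) clockwise motion along a fixed circle $\partial D_\rho$ with angular speed $2$.

In both cases $F_z=\rho/\sin\theta$ and $|F_{\bar z}|=\rho\cot\theta$. Hence all infinitesimal difference quotients lie in $D_\rho$.

Starting at $t=\chi$, go from $\lambda e^{\mathrm i\varphi}$ to $\lambda e^{-\mathrm i\varphi}$ by (b), then to $e^{-\mathrm i\varphi}$ by (a), and then to $e^{\mathrm i\varphi}$ by (b). These steps use the angles $\pi-\theta$, $\frac12\tan\theta\log\lambda$ and $\theta$. Their sum is at most $3\pi/2\le2\pi-\chi$. Keep $w=e^{\mathrm i\varphi}$ on the remaining angle.

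Any segment between two points of the domain of $F$ splits into pieces that lie on a ray, join adjacent rays, or lie in the second sector. Its difference quotient is a convex combination of theirs, so it belongs to $D$.

If $d=3$, extend $F$ by $(z,\zeta)\mapsto(F(z),\zeta\cot(\theta/2))$. The number $\cot(\theta/2)$ lies in $D_\rho\cap\mathbf R=[\rho\tan(\theta/2),\rho\cot(\theta/2)]$ for all $1\le\rho\le\lambda^*$.

In either dimension, each edge now has a $\rho$ with

$$
\Big|\Delta_eF(u)-\frac{\rho}{\sin\theta}\Delta_eu\Big|\le\rho\cot\theta\,|\Delta_eu| .
$$

So $\Delta_eF(u)$ makes an angle of at most $\pi/2-\theta$ with $\Delta_eu$, and $f_e\cdot\Delta_eF(u)\ge0$. Summation and (2.2) give (7.15).

(ii) Put $\eta=\chi/(2N+2)$ and $z=e^{-2h(\eta)+2\mathrm i\eta}$. Then $|z|^{2N+2}=1/\lambda_N$, and the definition of $h$ gives

$$
z+z^{-1}-2=\sigma e^{-2\mathrm i\theta},\qquad\sigma=\Big(\frac{2\cosh h(\eta)\sin\eta}{\sin\theta}\Big)^2.\tag{7.17}
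$$

Take a path from $x_1$ to $x_2$ with displacements $1,z,\dots,z^{N+1}$ and forces $f_e=(N+1)e^{\mathrm i\theta}\Delta_eu$. Join each of its vertices to $x_0$ by a rung with $f_e=(N+1)\sigma e^{-\mathrm i\theta}\Delta_eu$. These forces are admissible. By (7.17) the internal nodes are in equilibrium, and

$$
g_1=(N+1)\big[e^{\mathrm i\theta}(1-z)+\sigma e^{-\mathrm i\theta}\big],\qquad g_2=-(N+1)z^{N+1}e^{\mathrm i\theta}(1-z).
$$

Since $e^{-\mathrm i\theta}\cdot e^{\mathrm i\varphi}=0$, we obtain $W_2=-W_1/\lambda_N$. Testing (2.2) with $e^{\mathrm i\varphi}u$ gives

$$
W_1+W_2=(N+1)\sin2\theta\sum_{\text{path}}|\Delta_eu|^2>0 .
$$

Hence $W_1>0$.

Inequality (7.16) follows from (i), since $\lambda_\infty\le\lambda_N$. Any larger constant exceeds some $\lambda_N$, so it fails for the ladder in (ii) and, by Lemma 2.1, for an inclusion. ∎

**Corollary 7.1.** *Let $d\in\{2,3\}$, $n\ge2$ and $\Lambda>1$.*

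*(i) None of $\mathcal Q_\Lambda$, $\overline{\mathcal Q}_\Lambda$ and the set of polarization matrices is semialgebraic.*

*(ii) There is $Q_*\in\overline{\mathcal Q}_\Lambda$ such that $\|Q(G)-Q_*\|\ge c(N+1)^{-2}$ for every $N$ and every inclusion $G$ with at most $N$ internal nodes.*

*Proof.* Merging $x_3,\dots,x_n$ with $x_0$ passes to a principal submatrix and adds no internal nodes. Conversely, these terminals can be attached to $x_0$ in any three-terminal graph. So $\overline{\mathcal Q}_\Lambda$ projects onto the corresponding set for $n=2$, and it suffices to consider that case.

(i) The map $Q\mapsto Q^{-1}-Q(S)^{-1}$ is a semialgebraic bijection, and closures of semialgebraic sets are semialgebraic. Hence it suffices to treat $\overline{\mathcal Q}_\Lambda$.

Let $\lambda(t)$ be the supremum of all $\lambda$ such that $W_1+\lambda W_2\ge0$ for all $Q\in\overline{\mathcal Q}_\Lambda$, $u_1=1$ and $u_2=\varrho(1+\mathrm it)$, $\varrho>0$. By Theorem 7.1,

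$$
\lambda(t)=\exp(2\cot\theta\arctan t)
$$

for small $t>0$. If $\overline{\mathcal Q}_\Lambda$ were semialgebraic, the Tarski–Seidenberg theorem would make this function semialgebraic, and thus algebraic. But analytic continuation around $t=\mathrm i$ multiplies it by $e^{2\pi\cot\theta}>1$, so it has infinitely many branches.

(ii) Fix $\chi$ with $\lambda_\infty<\lambda^*$. In the ladders above, Lemma 2.2 bounds the matrices of the path edges by $\Lambda(N+1)$ and those of the rungs by $C/(N+1)$. Linear interpolation along the path shows that their Steklov–Poincaré matrices are bounded. Let $Q_*$ be a limit point.

As $N\to\infty$, we have $(N+1)e^{\mathrm i\theta}(1-z)\to\chi/\sin\theta$. At the limiting data $u_1=1$, $u_2=e^{\chi(\mathrm i-\cot\theta)}$, the matrix $Q_*$ therefore has $W_1=\chi$ and $W_2=-\chi/\lambda_\infty$.

For large $N$ we have $\lambda_N\le\lambda^*$. At these data, $W_1+\lambda_NW_2$ is a linear functional of $Q$ with norm bounded in $N$. It is nonnegative at $Q(G)$ by (7.15), and at most $-c(N+1)^{-2}$ at $Q_*$ by (7.14). The remaining values of $N$ follow by monotonicity. ∎

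**Remark 7.1.** For $d=2$, the proof of Theorem 7.1 uses only the angle between $f_e$ and $\Delta_eu$. It therefore applies to electrical networks with complex conductances in the sector $|\arg|\le\theta$. With $\theta=\pi/4$, after conjugation and rotation of the conductances, it concerns grounded RC two-ports. If the output voltage lags the input by $\chi\le\pi/2$, at most the fraction $e^{-2\chi}$ of the input power reaches the output, and this bound is sharp.

## 8. OTHER INEQUALITIES

Both (4.4) and (7.16) come from maps $F$ with

$$
(F(y)-F(y'))\cdot(y-y')\ge\sin\theta\,|F(y)-F(y')|\,|y-y'|.\tag{8.18}
$$

We close by showing that such maps account for all homogeneous linear bounds on the loads produced by one given displacement.

**Theorem 8.1.** *Let $u_0,\dots,u_n\in\mathbf R^d$ be distinct, and let $v_0,\dots,v_n\in\mathbf R^d$. The loads produced by the displacements $u_i$ satisfy $\sum_ig_i\cdot v_i\ge0$ for every inclusion if and only if $u_i\mapsto v_i$ extends to a map $F:\mathbf R^d\to\mathbf R^d$ satisfying (8.18).*

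*Proof.* Sufficiency follows from (2.2) and Lemma 2.2.

For necessity, let $V$ be a chain starting with $u_0,u_1$ and containing all $u_i$. Let $\mathcal C$ be the convex cone of admissible force systems on the complete graph on $V$. For $f\in\mathcal C$, let $g_i(f)$ be the loads required at the terminals and $Bf$ those required at the other points.

By Lemma 2.3, $B$ maps $\mathcal C$ onto the whole space. By Lemmas 2.1 and 2.2, $\sum_ig_i(f)\cdot v_i\ge0$ whenever $Bf=0$. Separate the convex cone $\{(Bf,\sum_ig_i(f)\cdot v_i)\}$ from $(0,-1)$. The multiplier of the last coordinate is positive, because $B$ is onto. We obtain values $F(y)$, $y\in V$, with $F(u_i)=v_i$ and $\sum_ef_e\cdot\Delta_eF\ge0$ on $\mathcal C$. The edge forces vary independently, so (8.18) holds on $V$.

If $y$ sees $y',y''$ under an angle larger than $\pi-2\theta$, then $F(y')-F(y)$ and $F(y'')-F(y)$ lie in two closed cones meeting only at $0$. Thus $F(y)$ is bounded in terms of $F(y')$ and $F(y'')$. By induction, $F(y)$ is bounded independently of $V$ once $V$ contains a fixed chain leading to $y$. Let $V$ increase through all such chains. Tychonoff's theorem gives a pointwise convergent subnet, whose limit is the required map. ∎

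**Remark 8.1.** We do not determine the best constants in Theorem 6.1, or whether $N^{-2}$ is the worst approximation rate over all attainable matrices. Our constructions use the freedom of the model in [9] to choose the stiffness of each inserted string, and they do not restrict lengths or crossings. Under further constraints, such as planarity or equilibrium of a pretension, the inequalities (4.4), (6.12) and (7.16) remain valid, but we do not claim that they remain sharp.
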